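# Stacked Ellipsoidal Tubes: Almost-Sure Safety of Linear Diffusions and the Small-Noise Price of Safety

Claude

*Autonomous unpublished manuscript*

**Abstract:** Back-offs computed from a Lyapunov equation are a cheap way to account for uncertainty in optimal control. Under Gaussian noise they leave a positive risk, and reducing the risk enlarges them. We study when this trade-off is unavoidable, for continuous-time systems with additive white noise, full state information and polyhedral constraints.

For a stabilizable linear system with two-sided output constraints, safety for all time with probability one and finite mean-square cost is possible if and only if feedback can make the Lyapunov back-offs arbitrarily small. A hard bound on the output then costs only a system-dependent constant factor more than the same bound on its standard deviation. The controller is a stack of ellipsoidal tubes, each of which passes on the noise it cannot absorb. We also obtain an exact condition for general polyhedra, under nondegenerate noise and a steady-state regularity condition.

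For nonlinear systems at a regular, strictly dissipative steady state, we determine the order of the optimal excess cost over all causal policies, for small noise $\sigma$ and failure rates $e^{-L}$ with $2\log(1/\sigma)<L\le\sigma^{-c_0}$. Without unstable zeros it is $\sigma^\alpha$ for an explicit $\alpha\in(1,2)$, or at most $\sigma^2$. With noise-excited unstable zeros it is $\sigma$, provided that none is real with a one-signed direction. A noise-excited zero of that kind gives $\sigma\sqrt L$, under a sign condition that holds for linear dynamics.

*Keywords:* model predictive control, ellipsoidal tubes, stochastic control, state constraints

## 1. INTRODUCTION

Many real-time schemes for robust and stochastic model predictive control propagate an ellipsoid with a Lyapunov equation and tighten each constraint by a multiple of its width (Hewing et al., 2020). Zanelli et al. (2021) showed that the resulting problems can be treated at the cost per iteration of a nominal problem. Later work also optimizes the feedback gain (Messerer and Diehl, 2021; Messerer et al., 2025).

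These results concern the back-off problem, which is a surrogate. As Zanelli et al. (2021, Remark 10) point out, solving it does not certify the true closed loop. Under Gaussian noise and linear feedback, a violation probability $\varepsilon$ requires a back-off of order $\sqrt{\log(1/\varepsilon)}$ standard deviations, and no finite back-off gives $\varepsilon=0$. This leaves two questions. When can any controller be exactly safe? How does the cost of the best safe controller compare with the cost that the Lyapunov equation predicts?

### 1.1 Contribution and related work

We address both questions in continuous time, with additive noise and polyhedral constraints.

- **Exact safety.** Theorem 7 characterizes almost-sure safety at finite mean-square cost for stabilizable linear systems. For two-sided constraints it needs no further assumption. For general polyhedra it needs nondegenerate noise and a steady-state regularity condition.
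- **Its cost.** Whenever a hard bound on the norm of the output can be enforced, it costs the same as a one-standard-deviation bound, up to a constant that depends on the system (Corollary 4).
- **Nonlinear systems.** Theorem 11 gives three small-noise regimes for the optimal cost near a regular, strictly dissipative steady state. In two of them, the order of the cost does not depend on the risk, over a range that includes failure rates $\exp(-\sigma^{-c_0})$.

Almost-sure state constraints are well understood for fully actuated diffusions (Lasry and Lions, 1989), for which Han and Tu (2022) give vanishing-noise rates. De Angelis and Ekström (2026) solve a class of such problems with Doob's transform. Wang et al. (2025) give a test, based on a Dirichlet problem, for bounded domains and nondegenerate noise. Reciprocal barrier functions provide sufficient conditions (Clark, 2021; So et al., 2023). Our conditions are algebraic, and they allow any relative degree and noise outside the range of the input matrix. To our knowledge, the three results above are new.

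Several ingredients have precedents. Yu and Ho (2020) blend linear controllers according to the size of a bounded disturbance, and the nested saturations of Teel (1992) are similar in spirit. Lemma 2 is a quantitative form of almost disturbance decoupling (Weiland and Willems, 1989). Zeros are known to govern cheap control (Kwakernaak and Sivan, 1972) and deterministic constrained stabilization (Saberi et al., 2002). The special role of real, one-signed modes goes back to Brammer (1972). Pathwise estimates for singular drifts under Hölder noise appear in Hu et al. (2008). The economic back-off problem is due to Narraway et al. (1991). Our simplest exponent, $4/3$, reflects the scaling of Brownian motion near a curved barrier (Ferrari and Spohn, 2005).

### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and vector inequalities hold componentwise. We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends only on the problem data, and $X\asymp Y$ if also $Y\lesssim X$.

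A rational matrix is *stable* if all its poles have negative real part. We identify a proper stable matrix $G$ with its impulse response and write $\|G\|_1$ and $\|G\|_2$ for the $L^1$ and $L^2$ norms of that response. The first norm includes the feedthrough term. Convolution on $[0,\infty)$ is denoted by $*$.

## 2. SAFETY AND LYAPUNOV BACK-OFFS

Until Section 4, we consider

$$dx=(Ax+Bu)\,dt+E\,dW,\qquad y=Cx+Du,\qquad x(0)=0. \tag{1}$$

Here $x\in\mathbb R^n$, $(A,B)$ is stabilizable, $E\ne0$, and $W$ is a standard Brownian motion on a filtered space satisfying the usual conditions. We write $z=(x,u)$. A *policy* is any progressively measurable, locally integrable input, and its cost is

$$J:=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\|z\|^2dt .$$

For a stabilizing gain $K$, let $A_K=A+BK$ and $C_K=C+DK$, and let $\Sigma_K$ solve

$$A_K\Sigma_K+\Sigma_KA_K^\top+EE^\top=0. \tag{2}$$

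The one-standard-deviation back-off and the cost of $K$ are

$$\beta_K:=\sqrt{\operatorname{tr}(C_K\Sigma_KC_K^\top)},\qquad J_K:=\operatorname{tr}\Sigma_K+\operatorname{tr}(K\Sigma_KK^\top).$$

We call $y$ *almost decouplable* if $\inf_K\beta_K=0$. The system matrix is

$$M(s):=\begin{bmatrix}A-sI&B\\ C&D\end{bmatrix}.$$

### 2.1 Shrinking the back-offs

A *response to $E$* is a real, stable, strictly proper matrix $\Phi=(\Phi_x,\Phi_u)$ with $(sI-A)\Phi_x-B\Phi_u=E$. We put $\Phi_y=C\Phi_x+D\Phi_u$. In the time domain, the columns of $\Phi$ are decaying noise-free trajectories that start at the columns of $E$. A stabilizing gain generates a response with $\|\Phi_y\|_2=\beta_K$ and $\|\Phi\|_2^2=J_K$.

An exponent $a\ge0$ is *attainable* if, for every $\beta\in(0,1]$, some response to $E$ satisfies $\|\Phi_y\|_2\le\beta$ and $\|\Phi\|_2^2\lesssim\beta^{-a}$.

**Lemma 1.** Let $a$ be attainable. For every $\beta\in(0,1]$ there are a stabilizing gain $K$ and a matrix $\Sigma\succ0$ such that

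$$\begin{gathered}A_K\Sigma+\Sigma A_K^\top+EE^\top\preceq0,\qquad \operatorname{tr}(C_K\Sigma C_K^\top)\le\beta^2,\\ \operatorname{tr}\Sigma+\operatorname{tr}(K\Sigma K^\top)\lesssim\beta^{-a},\qquad \|K\|+\operatorname{tr}(E^\top\Sigma^{-1}E)\lesssim\beta^{-a-2}.\end{gathered}\tag{3}$$

**Proof.** Take a response with $\|\Phi_y\|_2\le\beta/2$ and $\|\Phi\|_2^2\le \bar J$, where $1\le\bar J\lesssim\beta^{-a}$. Let $K$ be the optimal linear-quadratic gain for the cost $\|z\|^2+\omega\|y\|^2$, with $\omega=4\bar J/\beta^2$. Optimality gives $J_K+\omega\beta_K^2\le2\bar J$, and hence $\beta_K^2\le\beta^2/2$.

Comparison with a fixed stabilizing gain shows that the Riccati matrix satisfies $\|P\|\lesssim\omega$. Since $K=-(I+\omega D^\top D)^{-1}(B^\top P+\omega D^\top C)$, we get $\|K\|\lesssim\omega$.

Let $\Sigma$ solve (2) with $EE^\top+\delta I$ in place of $EE^\top$, for a sufficiently small $\delta>0$. The last bound follows from $\operatorname{tr}(E^\top\Sigma^{-1}E)\le-2\operatorname{tr}A_K$. □

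An *adjoint pair* consists of smooth, real, exponentially decaying functions $\lambda,\nu$ with $\dot\lambda^\top+\lambda^\top A=\nu^\top C$ and $\lambda^\top B=\nu^\top D$. For every policy and every response to $E$, such a pair satisfies

$$d(\lambda^\top x)=\nu^\top y\,dt+\lambda^\top E\,dW,\qquad \int_0^\infty\nu^\top\Phi_y\,dt=-\lambda(0)^\top E. \tag{4}$$

**Lemma 2.** The following are equivalent.

1. The output $y$ is almost decouplable.
2. Every adjoint pair has $\lambda(0)^\top E=0$.
3. The equation $M(s)\Phi_0(s)=-\begin{bmatrix}E\\0\end{bmatrix}$ has a real rational solution, possibly improper, with no poles in $\operatorname{Re}s>0$.
4. Some exponent is attainable.

**Proof.** Lemma 1 gives $4\Rightarrow1$, and (4) gives $1\Rightarrow2$.

*$2\Rightarrow3$.* Suppose that 3 fails, and bring $M$ to Smith form over $\mathbb R[s]$. The equation splits into rows, and some row has no solution of the required kind. Let $(l(s),-l'(s))$ be the corresponding row of the left unimodular factor. Then there are $s_0$ with $\operatorname{Re}s_0>0$ and $k\ge0$ such that $lE$ vanishes at $s_0$ to order exactly $k$, while $(l,-l')M$ vanishes there to order at least $k+1$. The functions

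$$(\lambda^\top,\nu^\top)(t):=\partial_s^k\big[e^{-st}(l(s),l'(s))\big]_{s=s_0}$$

solve the adjoint equations, and $\lambda(0)^\top E\neq0$. Their real or imaginary part contradicts 2.

*$3\Rightarrow4$.* Let $i\omega_1,\dots,i\omega_k$ be the imaginary poles of $\Phi_0$. For $\delta\in(0,1]$, put

$$F_\delta(s)=(1+\delta s)^{-p}\prod_{j=1}^k\Big(\frac{s-i\omega_j}{s-i\omega_j+\delta}\Big)^p,$$

with $p$ so large that $F_\delta\Phi_0$ is stable and strictly proper. Fix a response $\Phi^1$ to $E$. Then $\Phi=F_\delta\Phi_0+(1-F_\delta)\Phi^1$ is a response with $\Phi_y=(1-F_\delta)\Phi^1_y$.

Each factor of $F_\delta$ has modulus at most one on the imaginary axis, so

$$|1-F_\delta(i\omega)|\le \frac{p\,\delta|\omega|}{|1+i\delta\omega|}+\sum_j\frac{p\,\delta}{|i(\omega-\omega_j)+\delta|}.$$

Since $\|\Phi_y^1(i\omega)\|\lesssim(1+|\omega|)^{-1}$, we obtain $\|\Phi_y\|_2^2\lesssim\delta$. On the same axis $|F_\delta|\le\delta^{-p(k+1)}|F_1|$, which gives $\|\Phi\|_2\lesssim\delta^{-p(k+1)}$. □

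## 3. THE STACKED-TUBE CONTROLLER

An ellipsoid satisfying (3) is invariant without noise. We therefore split the state into parts, each with its own ellipsoid and gain. When one part nears its boundary, the incoming noise is assigned to the next. Later parts are narrower in the constrained directions and more expensive, but they are rarely used.

Let $a$ be attainable and let $\beta\in(0,1]$. For $j\ge0$, let $(K_j,\Sigma_j)$ be given by Lemma 1 with width $\beta_j=\frac12\beta\,4^{-j}$. With $\chi(v)=\min\{1,\max\{0,2-2v\}\}$, define

$$\begin{gathered}\xi_j=x_j^\top\Sigma_j^{-1}x_j,\qquad \chi_j=\chi(4^{-j}\xi_j),\qquad \theta_j=\chi_j\prod_{i<j}(1-\chi_i),\\ dx_j=A_{K_j}x_j\,dt+\theta_jE\,dW,\quad x_j(0)=0,\qquad z=\sum_{j\ge0}z_j,\quad z_j=(x_j,K_jx_j).\end{gathered}\tag{5}$$

The equations for $x_0,\dots,x_j$ form a closed system with Lipschitz coefficients, so every $x_j$ is well defined. The controller recovers $E\,dW$ from the measured state through (1).

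### 3.1 Hard bounds at the cost of one standard deviation

For a path $z$, extended by zero to negative times, put

$$\Gamma_z(t):=1+\|z(t)\|+\sup_{0<t-t'\le1}\frac{\|z(t)-z(t')\|}{(t-t')^{1/3}} .$$

**Theorem 3.** Let $a$ be attainable and $\beta\in(0,1]$. Almost surely, the sum in (5) has finitely many nonzero terms on every bounded interval. It is a continuous solution of (1) with the following properties.

(i) Almost surely, $\|y(t)\|\le\beta$ for all $t\ge0$.

(ii) $\sup_t\mathbb E\|z(t)\|^2\lesssim\beta^{-a}$.

(iii) For $T\ge1$ and $\Lambda\ge1+\log(1/\beta)$, with probability at least $1-Te^{-\Lambda}$,
$$\sup_{[0,T]}\|z\|\lesssim\beta^{-a/2}\Lambda^{(1+a)/2}.$$

(iv) $\Gamma_z$ is almost surely locally bounded, and $\sup_t\mathbb E\,\Gamma_z(t)^p<\infty$ for every $p\ge1$.

**Proof.** *Invariance.* On an interval where $\xi_j>4^j$ we have $\theta_j=0$, so $\xi_j$ is nonincreasing there by (3). By continuity, $\xi_j\le4^j$ at all times. Hence

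$$\|C_{K_j}x_j\|\le2^j\beta_j=2^{-j-1}\beta,\qquad \|z_j\|\lesssim2^j\beta_j^{-a/2}. \tag{6}$$

*Activation at a fixed time.* Fix $t$ and a vector $w$. Since $0\le\theta_j\le1$, the variable $w^\top x_j(t)$ is a stochastic integral with quadratic variation at most $w^\top\Sigma_jw$. Thus

$$\mathbb E\exp(w^\top x_j(t))\le\exp(w^\top\Sigma_jw/2).$$

Averaging over $w\sim\mathcal N(0,\frac12\Sigma_j^{-1})$ gives $\mathbb E\,e^{\xi_j(t)/4}\le2^{n/2}$. Since $\theta_{j+1}\ne0$ requires $\xi_j>4^j/2$,

$$\mathbb P(\theta_{j+1}(t)\ne0)\le2^{n/2}e^{-4^j/8}. \tag{7}$$

*Activation on an interval.* Put $g=E^\top\Sigma_j^{-1}x_j$. By Itô's formula and (3), the drift of $e^{\xi_j/4}$ is at most

$$e^{\xi_j/4}\Big(-\tfrac14\|g\|^2+\tfrac18\theta_j^2\|g\|^2+\tfrac14\theta_j^2\operatorname{tr}(E^\top\Sigma_j^{-1}E)\Big)\lesssim\beta_j^{-a-2}e^{\xi_j/4}.$$

Stopping when $\xi_j$ reaches $4^j/2$ and using the exponential moment bound yields

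$$\mathbb P\Big(\sup_{[0,T]}\xi_j\ge4^j/2\Big)\lesssim T\beta_j^{-a-2}e^{-4^j/8}. \tag{8}$$

Outside this event, $\chi_j=1$ on $[0,T]$. On that interval we then have $\sum_{i\le j}\theta_i=1$ and $x_i=0$ for all $i>j$. The right side of (8) tends to zero as $j\to\infty$, so the sum is almost surely locally finite and solves (1).

Summing the first bound in (6) proves (i). For (iii), take the least $j$ with $4^j\ge c_1\Lambda$. If $c_1$ is large, the probability in (8) is at most $Te^{-\Lambda}$. Summing the second bound in (6) up to this $j$ gives the claim.

*Moments.* For $p\ge2$, the Burkholder–Davis–Gundy and Minkowski inequalities give

$$\|z_j(t)\|_{L^p}\le c_p\,\beta_j^{-a/2}\sup_{t'}\|\theta_j(t')\|_{L^p}.$$

By (7), the sum over $j$ is at most $c_p'\beta^{-a/2}$. This proves (ii).

For $|t-t'|\le2$, the equation for $x_j$ and (3) bound $\|z_j(t)-z_j(t')\|_{L^p}$ by $|t-t'|^{1/2}\sup\|\theta_j\|_{L^p}$ times a factor that grows at most geometrically in $j$. These bounds are summable by (7). Kolmogorov's continuity theorem now gives (iv). □

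Let $J_{\rm safe}(\beta)$ be the infimal cost over all policies that almost surely satisfy $\|y(t)\|\le\beta$ for almost all $t$. Its counterpart for linear feedback and one standard deviation is $J_{\rm tube}(\beta):=\inf\{J_K:\beta_K\le\beta\}$.

**Corollary 4.** If $y$ is almost decouplable, then $J_{\rm safe}(\beta)\asymp J_{\rm tube}(\beta)$ for $\beta\in(0,1]$.

**Proof.** The function $J_{\rm tube}$ is finite, nonincreasing, semialgebraic and bounded away from zero. A semialgebraic function of one variable has a Puiseux expansion at $0^+$ (Bochnak et al., 1998). Hence $J_{\rm tube}(\beta)\asymp\beta^{-a}$ on $(0,2]$ for some $a\ge0$. This exponent is attainable, and Theorem 3 gives the upper bound.

Conversely, take a policy with $\|y\|\le\beta$ and $J<\infty$. Then $\liminf_T\mathbb E\|x(T)\|^2/T=0$. Completion of squares therefore gives, for every $\omega\ge0$,

$$J+\omega\beta^2\ge\min_K\,(J_K+\omega\beta_K^2).$$

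In particular $J>0$. Taking $\omega=J/\beta^2$ yields a gain with $J_K\le2J$ and $\beta_K\le\sqrt2\beta$. Thus $J\ge\frac12J_{\rm tube}(\sqrt2\beta)\gtrsim\beta^{-a}$. □

### 3.2 One-sided constraints

We now consider the polyhedron $\{z:y\le d\}$ with $d>0$. Let $y_b$ collect the components of $y$ that are bounded on it, and let $y_c$ collect the others. Subscripts $b$ and $c$ also select the corresponding rows of $C$ and $D$.

A real number $s\ge0$ is *blocking* if there are real vectors $\lambda\ne0$ and $\nu\ge0$ with

$$\lambda^\top[A-sI\ \ B]=\nu^\top[C\ \ D]. \tag{9}$$

The definition is unchanged if $\nu_b$ may have either sign. Indeed, by linear programming duality, the negative of each row of $[C_b\ D_b]$ is a nonnegative combination of the rows of $[C\ D]$.

The next lemma constructs a motion that starts from rest and moves away from all one-sided constraints at once.

**Lemma 5.** Suppose that $y_c$ is nonempty and that no $s\ge0$ is blocking. Then there is a noise-free trajectory $\zeta$, equal to a polynomial times $e^{-\gamma t}$ with $\gamma>0$, such that $\zeta(0)=0$. Its outputs are $y_b=0$ and $y_c=-\pi$, where, for some $N$ and $c_2$,

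$$\pi_i>0\ \text{ and }\ \dot\pi_i\ge-c_2\pi_i\ \text{ on }(0,\infty),\qquad \pi_i(t)\gtrsim t^N\ \text{ on }[0,1]. \tag{10}$$

**Proof.** *Exponential motions.* Let $M_b(s)$ be the system matrix for $y_b$. For $s\ge0$, each of its left null vectors has $\lambda=0$. Its rank is therefore constant on $[0,\infty)$, and its Smith form provides a polynomial matrix $R(s)$ whose columns span $\ker M_b(s)$ for all $s\ge0$. Put $Q(s)=-[C_c\ D_c]R(s)$.

For each $s\geq 0$, some $w$ satisfies $Q(s)w>0$. Otherwise, Gordan's theorem gives a solution of (9) with $0\ne\nu_c\ge0$. If $\lambda\ne0$, then $s$ is blocking. If $\lambda=0$, then $\nu_c^\top y_c=-\nu_b^\top y_b$ is bounded on the polyhedron. As $y_c\le d_c$, some component of $y_c$ is then bounded, contrary to its definition.

*A polynomial choice of $w$.* Gordan's theorem holds over every ordered field. Apply it to $\mathbb R(s)$, ordered by the sign at $+\infty$. This gives a rational $w_\infty$ which, after scaling, satisfies $Qw_\infty\ge\mathbf 1$ for large $s$. A partition of unity then gives a continuous $w_*$ on $[0,\infty)$ with $Qw_*\ge\mathbf1$ that equals $w_\infty$ for large $s$.

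Let $k=\deg Q$. Truncate the expansion of $w_\infty$ at infinity in powers of $1+s$ to obtain $w_0$ with $(1+s)^k(w_*-w_0)\to0$. By Weierstrass' theorem, this last function is a uniform limit on $[0,\infty)$ of polynomials in $1/(1+s)$. Hence some Laurent polynomial $w$ in $1+s$ satisfies $Qw>0$ on $[0,\infty)$.

Clearing the denominator gives a polynomial vector $v=Rw$ with $M_bv=0$ and $p:=-[C_c\ D_c]v>0$ on $[0,\infty)$. By continuity, $p>0$ on $[-\gamma,\infty)$ for some $\gamma>0$.

*The trajectory.* Set $\zeta=v(d/dt)(t^Ne^{-\gamma t})$ with $N>\deg v$. This is a trajectory with $\zeta(0)=0$ and $y_b=0$. Writing $p_i(s-\gamma)=\sum_lp_{il}s^l$, we have

$$\pi_i(t)=t^Ne^{-\gamma t}\sum_lp_{il}\,\frac{N(N-1)\cdots(N-l+1)}{N^l}\Big(\frac Nt\Big)^l .$$

On $[0,\infty)$ we have $p_i(s-\gamma)\gtrsim(1+s)^{\deg p_i}$, and the fractions $N(N-1)\cdots(N-l+1)/N^l$ tend to one as $N\to\infty$. For large $N$, it follows that $\pi_i(t)\gtrsim t^Ne^{-\gamma t}$ for all $t>0$. Finally, $\dot\pi_i/\pi_i$ is continuous on $(0,\infty)$ with limits $+\infty$ and $-\gamma$, so it is bounded below. □

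We add this motion to a given solution, with an intensity that grows as the slack shrinks. It acts as a back-off that varies in time.

**Lemma 6.** Under the hypotheses of Lemma 5, let $z^0$ be a continuous adapted solution of (1) with $z^0(0)=0$ and locally bounded $\Gamma:=\Gamma_{z^0}$. Put $q=3N+4$. Then

$$z=z^0+\zeta*\mu,\qquad \mu=\sum_{i\in c}(d_i-y_i)^{-q} \tag{11}$$

defines a continuous adapted solution of (1) on $[0,\infty)$. It satisfies $y_b=y_b^0$, $y_c<d_c$ and $\mu(t)\lesssim\Gamma(t)^{q^2}$.

**Proof.** For each path, (11) is a finite-dimensional ordinary differential equation. It is locally Lipschitz as long as the slacks

$$g_i=d_i-y_i=d_i-y^0_i+\varphi_i,\qquad \varphi_i:=\pi_i*\mu,$$

are positive. It suffices to prove $g_i(t)\gtrsim\Gamma(t)^{-q}$ on the maximal interval of existence.

Fix $t$ and $i$ with $\delta:=g_i(t)<\min\{1,d_i/2\}$, and write $\Gamma=\Gamma(t)$. Then $\varphi_i(t)\le y_i^0(t)\lesssim\Gamma$. By (10), $\varphi_i(t')\le e^{c_2(t-t')}\varphi_i(t)$ for $0\le t'\le t$. Hence there is a constant $c_3\ge1$ with

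$$g_i(t')\le\delta+c_3\Gamma\,(t-t')^{1/3},\qquad \max\{0,t-1\}\le t'\le t.$$

Put $\Delta=(\delta/(c_3\Gamma))^3$. Since $g_i(0)=d_i>2\delta$, we must have $t>\Delta$, and $g_i\le2\delta$ on $[t-\Delta,t]$. Therefore

$$\Gamma\gtrsim\varphi_i(t)\gtrsim\delta^{-q}\Delta^{N+1}\gtrsim\delta^{-1}\Gamma^{-3N-3},$$

which gives $\delta\gtrsim\Gamma^{-q}$. □

### 3.3 The exact condition for almost-sure safety

We call (1) *safely controllable* if some policy has $J<\infty$ and almost surely satisfies $y(t)\le d$ for almost all $t\ge0$. An empty output counts as almost decouplable.

**Theorem 7.** Let $(A,B)$ be stabilizable and $d>0$.

(a) Suppose that $y$ is bounded on the polyhedron. Then (1) is safely controllable if and only if $y$ is almost decouplable.

(b) Suppose that $E$ has full row rank and that $s=0$ is not blocking. Then (1) is safely controllable if and only if $y_b$ is almost decouplable and no $s>0$ is blocking.

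Sufficiency in (b) holds for every $E$.

**Proof.** *Sufficiency.* Apply Lemma 2 and Theorem 3 to $y_b$, with $\beta\le\min\{1,\min_id_i\}$. If $y_c$ is empty, this policy suffices. Otherwise, use it as $z^0$ in Lemma 6. The constraints then hold at all times. Since $\zeta$ is integrable, Theorem 3(iv) and Minkowski's inequality give $\sup_t\mathbb E\|z(t)\|^2<\infty$.

*Necessity.* If $y_b$ is not almost decouplable, Lemma 2 gives an adjoint pair with $\nu_c=0$ and $\lambda(0)^\top E\ne0$. If $s>0$ is blocking and $E$ has full row rank, then $e^{-st}(\lambda,\nu)$ is an adjoint pair with $\nu\ge0$ and $\lambda^\top E\ne0$.

In either case, under a safe policy, $\int_0^t\nu^\top y\,dt'$ is bounded above by a deterministic constant. If $J<\infty$, then $\mathbb E\int_0^\infty|\lambda^\top x|^2dt<\infty$. Almost surely, therefore, $\lambda^\top x\to0$ along some sequence of times tending to infinity. By (4), the variable $-\int_0^\infty\lambda^\top E\,dW$ is bounded above by the same constant. This is impossible for a nondegenerate Gaussian variable. □

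*Remark 8.* The hypothesis at $s=0$ cannot be omitted. Consider $dx_1=-x_1dt+\sigma\,dW_1$ and $dx_2=u\,dt+\sigma\,dW_2$ with the constraints $\pm x_1-u\le1$. Here $y_b$ is empty and only $s=0$ is blocking. Safety forces $\mathbb Eu\ge\mathbb E|x_1|-1$, and the right side tends to $\sigma/\sqrt\pi-1$. For $\sigma>\sqrt\pi$, the mean of $x_2$ grows at least linearly and the cost is infinite.

## 4. ASYMPTOTIC ANALYSIS FOR NONLINEAR SYSTEMS

We now consider

$$dx=f(x,u)\,dt+\sigma E\,dW$$

with a stage cost $\ell$ and a compact polytope $\mathcal Z\ni0$ of admissible pairs $z$. In particular, admissible inputs are bounded. The functions $f$ and $\ell$ are $C^2$ and vanish at the origin. The constraints active at the origin are $y=Cx+Du\le0$, and there is at least one. We write $f(z)=Ax+Bu+\rho(z)$, where $\|\rho(z)\|\lesssim\|z\|^2$ on bounded sets.

**Assumption 9.** The pair $(A,B)$ is stabilizable, and $M(s)$ has full row rank on the imaginary axis.

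**Assumption 10.** There is $S\in C^3$ such that $\ell(z)+\nabla S(x)^\top f(z)\gtrsim\|y\|+\|z\|^2$ on $\mathcal Z$.

At $s=0$, the rank condition is the linear independence constraint qualification of the steady-state problem. Assumption 10 is strict dissipativity (Angeli et al., 2012) with quadratic growth and strict complementarity. It makes the origin the optimal operating point without noise.

A policy now consists of a deterministic initial state and a progressively measurable input. The state need only be defined up to $T\wedge\tau$, where $\tau=\inf\{t:z(t)\notin\mathcal Z\}$. The *price of safety* and the risk parameter are

$$\mathcal P:=\inf\Big\{\frac1T\,\mathbb E\int_0^{T\wedge\tau}\ell(z)\,dt\ :\ \mathbb P(\tau<T)\le\varepsilon\Big\},\qquad L:=\log\frac T\varepsilon .$$

An *unstable zero* is a number $s$ with $\operatorname{Re}s>0$ for which (9) has a nonzero complex solution $(\lambda,\nu)$, with no sign restriction. It is *excited* if some such solution has $\lambda^\top E\ne0$.

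When there is no unstable zero, we define an exponent as follows. Fix a stabilizing gain $K$ and put

$$G_0=C_K(sI-A_K)^{-1},\qquad G=G_0B+D .$$

The proper stable real rational functions form a Euclidean domain, so matrices over this ring have a Smith form (Vidyasagar, 1985). Since $G$ has full row rank on $\operatorname{Re}s\ge0$, there are proper stable $U,V$ with proper stable inverses, and integers $r_i\ge0$, such that

$$UGV=\big[\operatorname{diag}\big((s+1)^{-r_i}\big)\ \ 0\big].$$

Let $k_i\in\{1,2,\dots,\infty\}$ be the order at which row $H_i$ of $H:=UG_0E$ vanishes at infinity. Set

$$\alpha:=\min\Big(\{2\}\cup\Big\{\frac{4r_i}{4r_i-2k_i+1}:k_i\le r_i\Big\}\Big). \tag{12}$$

For a single constraint, $r_1$ and $k_1$ are its relative degrees with respect to the input and the noise.

**Theorem 11.** Let Assumptions 9 and 10 hold. There are $\sigma_0,c_0>0$ such that the following statements hold uniformly for $0<\sigma\le\sigma_0$, $T\ge\sigma^{-2}$, $0<\varepsilon\le\frac12$ and $L\le\sigma^{-c_0}$.

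(a) If there is no unstable zero, then $\mathcal P\asymp\sigma^\alpha$ when $\alpha<2$, and $|\mathcal P|\lesssim\sigma^2$ when $\alpha=2$.

(b) If some unstable zero is excited and no $s>0$ is blocking, then $\mathcal P\asymp\sigma$.

(c) If (9) has a real solution with $s>0$, $\nu\ge0$ and $\lambda^\top E\ne0$, then $\sigma\lesssim\mathcal P\lesssim\sigma\sqrt L$. If also $\lambda^\top\rho\le0$ on $\mathcal Z$, then $\mathcal P\asymp\sigma\sqrt L$.

For linear $f$ and $E$ of full row rank, the three cases are exhaustive and the sign condition in (c) holds automatically.

The proof occupies Sections 4.1 to 4.3. We first simplify the cost. The $C^2$ function $\ell+\nabla S^\top f$ attains its minimum over $\mathcal Z$ at the origin, so its gradient there is a combination of the active rows. With Assumption 10, this shows that the function is $\asymp\|y\|+\|z\|^2$ on $\mathcal Z$. By Itô's formula, adding $\nabla S^\top f$ to $\ell$ changes the objective by $O(1/T+\sigma^2)=O(\sigma^2)$. It therefore suffices to bound

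$$\hat J:=\frac1T\,\mathbb E\int_0^{T\wedge\tau}\big(\|y\|+\|z\|^2\big)dt .$$

### 4.1 Responses in the absence of unstable zeros

Let $r=\max\{1,\max_ir_i\}$, and define the high-pass filter

$$\psi(p)=(1+p)^{-2r}\sum_{j=r+1}^{2r}\binom{2r}{j}p^j,\qquad \psi_h(s)=\psi(h(s+1)),\quad 0<h\le1.$$

On $\operatorname{Re}p\ge0$ we have $|\psi|\lesssim\min\{1,|p|^{r+1}\}$ and $|1-\psi|\lesssim\min\{1,|p|^{-r}\}$. The substitution $p=h(s+1)$ rescales an impulse response in time and multiplies it by $e^{-t}$, so it does not increase the $L^1$ norm. Hence, for integers $0\le j\le r$,

$$\|\psi_h(s+1)^{-j}\|_1\lesssim h^j,\qquad \|(1-\psi_h)(s+1)^j\|_1\lesssim h^{-j}. \tag{13}$$

If $k_i\le r_i$, splitting the frequency integrals at $|\omega|=1/h$ gives, for small $h$,

$$\|\psi_hH_i\|_2^2\asymp h^{2k_i-1},\qquad \|(1-\psi_h)(s+1)^{r_i}H_i\|_2^2\lesssim h^{-(2r_i-2k_i+1)}. \tag{14}$$

The lower bound uses $\psi(\infty)=1$.

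**Lemma 12.** In case (a), the exponent $a$ defined by $\alpha=1+1/(1+a)$ is attainable. Moreover, for each $h\in(0,1]$ there is a response $\Psi$ to the identity matrix with $\|\Psi_y\|_1\lesssim h$ and $\|\Psi\|_1\lesssim h^{-r}$.

**Proof.** Given a stable strictly proper $w$, put

$$v=V\begin{bmatrix}w\\0\end{bmatrix},\qquad \Phi_x=(sI-A_K)^{-1}(E+Bv),\qquad \Phi_u=K\Phi_x+v .$$

This is a response to $E$, and $(U\Phi_y)_i=H_i+(s+1)^{-r_i}w_i$.

If $k_i>r_i$, take $w_i=-(s+1)^{r_i}H_i$, which cancels row $i$. Otherwise take $w_i=(\psi_{h_i}-1)(s+1)^{r_i}H_i$, which leaves $\psi_{h_i}H_i$. Choose $h_i^{k_i-1/2}$ to be a small constant multiple of $\beta$. By (14), $\|\Phi_y\|_2\le\beta$ and

$$\|w_i\|_2^2\lesssim\beta^{-a_i},\qquad a_i=\frac{2(2r_i-2k_i+1)}{2k_i-1}.$$

Since $1+1/(1+a_i)=4r_i/(4r_i-2k_i+1)$, the first claim follows.

For the second, replace $E$ by $I$ and use the filter $\psi_h$ in every row. Then $\Psi_y=\psi_hG_0$. Because $(s+1)G_0$ is proper and stable, (13) gives both bounds. □

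### 4.2 Upper bounds

**Lemma 13.** There is a constant $c>0$ with the following property. Let $\sigma^2\le b\le Z\le c$. Let $z^{\rm lin}$ be a continuous adapted solution of (1) with noise matrix $\sigma E$ such that

$$\sup_t\mathbb E\big(\|y^{\rm lin}\|+\|z^{\rm lin}\|^2\big)\lesssim b .$$

Suppose that, with probability at least $1-e^{-L}$, both $y^{\rm lin}\le b\mathbf1$ and $\|z^{\rm lin}\|\le Z$ hold on $[0,T]$. Suppose also that a response $\Psi$ to the identity satisfies

$$\|\Psi_y\|_1Z^2\le c\,b,\qquad \|\Psi\|_1Z^2\le c\min\{Z,\sqrt b\}. \tag{15}$$

Then some policy for the nonlinear system has $\mathbb P(\tau<T)\le\varepsilon$ and $\hat J\lesssim b$.

**Proof.** Since $M(0)$ has full row rank, the linearization has a steady state $\bar z$ with output $-2b\mathbf1$ and $\|\bar z\|\lesssim b$. Define

$$z=\bar z+z^{\rm lin}+e,\qquad e=\Psi*\rho(z).$$

As $\Psi$ is strictly proper, this is a locally Lipschitz ordinary differential equation along each path. Its solution is adapted, exists at least until $z$ leaves $\mathcal Z$, and satisfies the nonlinear dynamics.

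Consider the stated event. As long as $\|e\|\le Z$, we have $\|z\|\lesssim Z$ and $\|\rho(z)\|\lesssim Z^2$. For small $c$, (15) then gives

$$\|e\|\le\tfrac12\min\{Z,\sqrt b\},\qquad \|[C\ D]e\|\le b .$$

By continuity these bounds persist on $[0,T]$. Thus $y\le0$, and the inactive constraints hold because $\|z\|\lesssim c$.

The complementary event has probability at most $e^{-L}\le\min\{\varepsilon,\sigma^2\}$, and the integrand of $\hat J$ is bounded before $\tau$. Hence $\hat J\lesssim b+\sigma^2\lesssim b$. □

We apply the lemma three times. Note that $L\ge2\log(1/\sigma)$ and $Te^{-2L}\le e^{-L}$.

*Case (a).* Let $z^{\rm lin}$ be $\sigma$ times the process of Theorem 3, with $a$ from Lemma 12, $\beta=\sigma^{\alpha-1}$ and $\Lambda=2L$. Since $\sigma\beta=\sigma^2\beta^{-a}=\sigma^\alpha$, we may take $b=\sigma^\alpha$ and $Z\asymp\sigma^{\alpha/2}L^{(1+a)/2}$.

Take $\Psi$ from Lemma 12, with $h$ a small constant multiple of $L^{-1-a}$. This gives the first inequality in (15). The second follows from $\|\Psi\|_1Z^2\lesssim\sigma^\alpha L^{(1+a)(1+r)}$ when $c_0$ and $\sigma_0$ are small.

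*Case (c).* Let $z^0$ be the Gaussian solution of (1) under a fixed stabilizing gain. Kolmogorov's theorem bounds the mean of $\sup_{[k,k+1]}\Gamma_{z^0}$ uniformly in $k$. Gaussian concentration of suprema and a union bound then give

$$\sup_{[0,T]}\Gamma_{z^0}\lesssim\sqrt L\quad\text{with probability at least }1-e^{-L}. \tag{16}$$

Take $z^{\rm lin}=\sigma z^0$, $b=Z\asymp\sigma\sqrt L$ and any fixed $\Psi$. Then (15) holds for small $c_0$ and $\sigma_0$.

*Case (b).* Since $[C\ D]$ has full row rank, no component of $y$ is bounded on $\{y\le\mathbf1\}$. By Assumption 9, $s=0$ is not blocking. We can therefore apply Lemma 6 to the same $z^0$ with $d=\mathbf1$. Let $z^{\rm lin}$ be $\sigma$ times the resulting process.

Then $y^{\rm lin}\le\sigma\mathbf1$ and $\mathbb E\|z^{\rm lin}\|^2\lesssim\sigma^2$. By (16), we may take $b=\sigma$ and $Z\asymp\sigma L^{q^2/2}$. With a fixed $\Psi$, (15) again holds for small $c_0$ and $\sigma_0$.

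### 4.3 Lower bounds

Fix a policy with $\mathbb P(\tau<T)\le\varepsilon$. The event $\Omega_0=\{\tau\ge T\}$ has probability at least $\frac12$.

*Case (a), $\alpha<2$.* Let $i$ attain the minimum in (12), and put $v=u-Kx$. On $\Omega_0$,

$$y=G*v+G_0*\rho+G_0(t)x(0)+\sigma\int_0^tG_0(t-t')E\,dW(t').$$

Apply the filter $\psi_hU_i$ and use $U_iG=(s+1)^{-r_i}(V^{-1})_i$. The Gaussian process

$$X(t):=\sigma\int_0^t(\psi_hH_i)(t-t')\,dW(t')$$

is then a sum of filtered versions of $y$, $v$, $\rho$ and $x(0)$. By (13), on $\Omega_0$,

$$\int_0^T|X|\,dt\lesssim1+\int_0^T\big(\|y\|+h^{r_i}\|z\|+\|z\|^2\big)dt . \tag{17}$$

Choose $h=\sigma^{2/(4r_i-2k_i+1)}$, so that $\sigma h^{k_i-1/2}=\sigma^\alpha$ and $h^{r_i}=\sigma^{\alpha/2}$. The impulse response of $\psi_hH_i$ decays exponentially, uniformly in $h$. By (14), $X(t)$ therefore has standard deviation $\asymp\sigma^\alpha$ for $t\ge T/2$.

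Since $\mathbb P(\Omega_0)\ge\frac12$, this implies $\mathbb E[|X(t)|1_{\Omega_0}]\gtrsim\sigma^\alpha$. Taking expectations in (17) and using the Cauchy–Schwarz inequality gives

$$\sigma^\alpha\lesssim\sigma^2+\hat J+\sigma^{\alpha/2}\hat J^{1/2}.$$

Hence $\hat J\gtrsim\sigma^\alpha$.

*The bound $\hat J\gtrsim\sigma$ in (b) and (c).* Let $(s,\lambda,\nu)$ solve (9) with $\operatorname{Re}s>0$ and $\lambda^\top E\ne0$. Put $\eta(t)=\lambda^\top x(t\wedge\tau)$ and $t_0=2\log(1/\sigma)/\operatorname{Re}s$. For small $\sigma$ we have $t_0\le T/2$. For $t\le T/2$, define

$$I_t=\int_t^{t+t_0}e^{-s(t'-t)}(\nu^\top y+\lambda^\top\rho)\,dt',\qquad Y_t=\sigma\int_t^{t+t_0}e^{-s(t'-t)}\lambda^\top E\,dW(t').$$

Before $\tau$, we have $d\eta=(s\eta+\nu^\top y+\lambda^\top\rho)\,dt+\sigma\lambda^\top E\,dW$, and $\eta$ is bounded. Therefore

$$|\eta(t)+Y_t+I_t|=|e^{-st_0}\eta(t+t_0)|\lesssim\sigma^2\quad\text{on }\{\tau\ge t+t_0\}. \tag{18}$$

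The Gaussian variable $Y_t$ is independent of the past at time $t$, and its real or imaginary part has standard deviation $\asymp\sigma$. So $|\eta(t)+Y_t|\gtrsim\sigma$ with probability at least $\frac34$, and (18) gives $\mathbb E[|I_t|1_{\Omega_0}]\gtrsim\sigma$. The claim follows from

$$\frac1T\int_0^{T/2}\mathbb E\big[|I_t|1_{\Omega_0}\big]dt\lesssim\hat J. \tag{19}$$

*The bound $\hat J\gtrsim\sigma\sqrt L$ in (c).* The sign conditions give $I_t\le0$ on $\{\tau\ge t+t_0\}$. Put $b=c\,\sigma\sqrt L$, with $c$ so small that $\mathbb P(Y_t<-2b)\ge e^{-L/2}$. Define

$$\mathcal A_t=\{\tau\ge t,\ \eta(t)\le b\}.$$

By (18), the event $\mathcal A_t\cap\{Y_t<-2b\}$ forces $t\le\tau<t+t_0$. Independence then gives

$$e^{-L/2}\int_0^{T/2}\mathbb P(\mathcal A_t)\,dt\le\int_0^{T/2}\mathbb P(t\le\tau<t+t_0)\,dt\le t_0\varepsilon=t_0Te^{-L}.$$

The average of $\mathbb P(\mathcal A_t)$ over $[0,T/2]$ is thus at most $2t_0\sigma$, which tends to zero with $\sigma$. So does $\mathbb P(|Y_t|>b/2)$.

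Consequently, the event $\Omega_0\cap\{\eta(t)>b,\ |Y_t|\le b/2\}$ has average probability at least $\frac14$. On this event, (18) gives $|I_t|\gtrsim b$. By (19), $\hat J\gtrsim b$. This completes the proof of Theorem 11. □

### 4.4 Comparison with the back-off problem

A design that backs off by $\kappa\ge1$ standard deviations pays for the back-off and for the variance. With an optimized gain, its cost is measured by

$$\mathcal T(\sigma,\kappa):=\inf_K\big(\kappa\sigma\beta_K+\sigma^2J_K\big),$$

where $\beta_K$ and $J_K$ come from the Lyapunov equation (2) of the linearization.

**Corollary 14.** In the setting of Theorem 11, $\mathcal P\asymp\mathcal T(\sigma,1)$ in case (a) with $\alpha<2$ and in case (b). In case (c) with the sign condition, $\mathcal P\asymp\mathcal T(\sigma,\sqrt L)$.

**Proof.** In case (a), Lemmas 1 and 12 with $\beta=\sigma^{\alpha-1}$ give $\mathcal T(\sigma,1)\lesssim\sigma^\alpha$. Conversely, apply $\psi_hU_i$ to the response of any stabilizing gain $K'$. By (13) and (14),

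$$h^{k_i-1/2}\lesssim\beta_{K'}+h^{r_i}J_{K'}^{1/2}.$$

The choice of $i$ and $h$ in Section 4.3 gives $\mathcal T(\sigma,1)\gtrsim\sigma^\alpha$.

In cases (b) and (c), (4) bounds $\beta_K$ away from zero. Hence $\mathcal T(\sigma,\kappa)\asymp\kappa\sigma$. □

Note that $\mathcal T(\sigma,\kappa)=\kappa^2\,\mathcal T(\sigma/\kappa,1)$. The usual quantile $\kappa\asymp\sqrt{\log(1/\varepsilon)}$ therefore overstates the true price by a factor of order $\kappa^{2-\alpha}$ in case (a) with $\alpha<2$, and of order $\kappa$ in case (b).

### 4.5 Illustrative example

Consider the triple integrator $f=(x_2,x_3,u)$ with $E=I$ and a scalar output $y$. For the price of safety, take $\mathcal Z=\{y\le0\}\cap[-1,1]^4$ and $\ell=-y+\|z\|^2$, so that Assumption 10 holds with $S=0$. For almost-sure safety, impose only the constraint shown in the table. Theorems 7 and 11 give:

| Output $y$ | Zeros | Safely controllable for $-1\le y\le1$ | Safely controllable for $y\le1$ | Order of $\mathcal P$ |
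|---|---|---|---|---|
| $x_1$ | none | yes | yes | $\sigma^{12/11}$ |
| $2x_1+2x_2+x_3$ | $-1\pm i$ | yes | yes | $\sigma^{4/3}$ |
| $2x_1-2x_2+x_3$ | $1\pm i$ | no | yes | $\sigma$ |
| $2x_1-3x_2+x_3$ | $1,\ 2$ | no | no | $\sigma\sqrt L$ |

In the first row, white noise drives the constrained variable directly, while the input reaches it only through three integrators. The variable can nevertheless be confined to an interval forever, with probability one and finite average cost. The last two rows show that instability of the zeros alone does not decide whether reducing the risk is expensive.

## 5. CONCLUSIONS

For stabilizable linear diffusions with two-sided output constraints, Lyapunov back-offs decide exactly whether almost-sure safety is possible at finite cost. When it is, a stack of Riccati-designed tubes achieves it at a constant multiple of the cost of a one-standard-deviation tube. For nonlinear systems in the regimes of Corollary 14, the back-off problem predicts the order of the optimal cost over all causal policies. Among those regimes, the Gaussian quantile factor is needed only in the presence of a real, one-signed unstable zero.

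The constants depend on the system and have not been optimized. The almost-sure results use continuous-time feedback and impose no input bound beyond the stated constraints. Sampled implementations, time-varying nominal trajectories, and case (c) of Theorem 11 without its sign condition are not settled here.
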